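# Golden Skew: Worst-Case State Coverage of Tabular Skew-Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sets its own goals must decide how strongly to favor states it has rarely seen. Skew-Fit (Pong et al., 2020) weights each stored sample by its density raised to a power $\alpha<0$. We determine how many episodes this rule needs to discover all $S$ states of a tabular environment. In our model, goals come from the replay buffer, whose density is known up to a constant factor. A fixed policy reaches each goal with probability at least $1/2$, and every state can be found through a chain of errors that each have probability at least $p$. For fixed $\alpha$ and $p$, the worst-case cost is $S^{\max\{1+1/|\alpha|,\,|\alpha|\}}$ up to logarithms. The best value of $|\alpha|$ is therefore the golden ratio, at cost $S^{1.618\ldots}$. We then consider all rules, adaptive or not, that never prefer a more-visited goal to a less-visited one. They need $S^{3/2-O(p)}$ episodes in the worst case, and one of them needs only $\tilde O(S^{3/2}/p)$. Finally, replacing Skew-Fit's power by a step function of the exact visit count lowers the cost to $S^{1+o(1)}$ for fixed $p$.

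## 1 Introduction

A goal-conditioned agent can explore without rewards by returning to states it has already seen. Some attempts miss, and some of the misses land on new states. The speed of this process depends on which goals the agent chooses.

Skew-Fit (Pong et al., 2020) resamples past states with weights $q(s)^\alpha$, where $q$ is a density estimate and $\alpha<0$. Its analysis takes infinitely many samples per iteration and gives conditions for convergence to the uniform distribution. It gives no rate, and so does not say how to choose $\alpha$. The value $\alpha=-1$ flattens the distribution exactly, yet the ant experiment in that paper uses $\alpha=-2.5$. Later work goes further and selects goals of minimum density (Pitis et al., 2020). How much can be gained by skewing harder?

Two effects compete. With too little skew, old states crowd out the frontier. With too much, the agent avoids states that it often reaches *by accident*, and such a state may be the only way forward. We call the second effect *flooding*.

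We study both effects in a tabular model with a fixed policy, in which every state can be found through a chain of errors of probability at least $p$. This paper makes three contributions. First, we prove that the two effects determine the worst-case cover time of Skew-Fit, up to logarithms, for every fixed $\alpha$ and $p$. They balance at $|\alpha|=\varphi=(1+\sqrt5)/2$. Second, we prove a lower bound for all rules that rank goals by rarity, even rules that know the environment. Third, we show that a hard cutoff on visit counts gives nearly linear cover time. At $p=1/\log S$, all of the following exponents are exact.

| Goal rule | Worst-case episodes, up to $S^{o(1)}$ |
|---|---|
| Skew-Fit, $\alpha=-1/2$ | $S^3$ |
| Skew-Fit, $\alpha=-2.5$ | $S^{2.5}$ |
| Skew-Fit, $\alpha=-1$ or $\alpha=-2$ | $S^2$ |
| Skew-Fit, best fixed $\alpha=-\varphi$ | $S^{1.618\ldots}$ |
| Best rule that ranks goals by rarity | $S^{3/2}$ |
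| Uniform replay with a count cutoff | $S$ |

## 2 Problem Formulation

### 2.1 Reaching Goals: The Environment

Following Pong et al., we summarize the policy and the dynamics by the distribution of the final state given the goal. An *environment* consists of a set $\mathcal S$ of at most $S$ states, a start state $s_0$, and a Markov kernel $K$. An episode with goal $g$ ends at $s$ with probability $K(g,s)$.

Throughout, $0<p\le 1/8$ and $0<\delta<1$. An environment is **$p$-explorable** if

1. $K(s,s)\ge 1/2$ for every $s$, and
2. every state can be reached from $s_0$ along a path whose steps $(u,v)$ have $K(u,v)\ge p$.

The **imbalance** of an environment is $\max_s\sum_g K(g,s)$, a number between $1$ and $S$. Pong et al. assume that final states have at least as much entropy as goals. This holds for every goal distribution exactly when $K$ is doubly stochastic, that is, when the imbalance is $1$. The imbalance is large when many failed attempts end in the same place. We treat the whole range.

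### 2.2 Setting Goals: Rules and Cover Time

The replay buffer starts with one copy of $s_0$, and each episode adds its final state. Let $n(s)$ be the current number of copies of $s$. A state is *discovered* if $n(s)\ge1$.

Before each episode, a *goal rule* uses the history to choose a distribution $\pi$ over discovered states, and the goal is drawn from $\pi$. The **cover time** $T$ is the number of episodes until every state is discovered. Before then, no reweighting of the buffer can be uniform on $\mathcal S$.

## 3 Skew-Fit: The Worst-Case Cover Time

### 3.1 Tabular Skew-Fit

Write $\beta=-\alpha>0$. If $q$ is the empirical density of the buffer, each of the $n(s)$ copies of $s$ has weight proportional to $n(s)^{-\beta}$. The goal distribution is then $\pi(s)\propto n(s)^{1-\beta}$. To allow for errors in $q$, we fix $b\ge1$ and consider any rule of the form

$$\pi(s)\propto f(s),\qquad b^{-1}n(s)^{1-\beta}\le f(s)\le b\,n(s)^{1-\beta}\quad\text{for discovered }s. \tag{1}$$

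The weights $f$ may depend on the history.

This models the version of Skew-Fit that samples goals from the skewed buffer. Pong et al. use their previous generative model as a proxy for the density. We assume that the proxy is accurate up to a constant factor, and we do not analyze its training.

### 3.2 Skew-Fit Analysis

Define
$$\Psi_\beta(S,\kappa)=S^{1+1/\beta}\,\kappa^{\max\{0,\ \beta-1-1/\beta\}}.$$

**Theorem 3.1.** *Fix $\beta>0$ and $b\ge1$. There are $c,C>0$, depending only on $\beta$ and $b$, such that the following hold for all $1\le\kappa\le S$.*

*(a) Let $\ell=\log(4S/\delta)$. In every $p$-explorable environment with at most $S$ states and imbalance at most $\kappa$, every rule (1) satisfies, with probability at least $1-\delta$,*
$$T\le C\,\Psi_\beta(S,\kappa)\cdot\begin{cases}\ell^{\beta+1}/p&\text{if }\beta\ge1,\\ (\ell/p)^{1/\beta}&\text{if }\beta<1.\end{cases}$$

*(b) For $S\ge C$, there is such an environment in which every rule (1) has $T\ge c\,\Psi_\beta(S,\kappa)$ with probability at least $1/2$.*

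*Proof.* See Appendices A.2 and A.4. ∎

The exponent of $\kappa$ vanishes exactly when $\beta\le\varphi$. The golden ratio is thus the strongest skew at which imbalance costs nothing in the worst case, up to logarithms. Taking $\kappa=S$ gives the following.

**Corollary 3.2.** *For fixed $p$ and $\beta$, the worst-case median cover time of a rule (1) over $p$-explorable environments is $\tilde\Theta(S^{\max\{1+1/\beta,\ \beta\}})$. The exponent has its unique minimum $\varphi$ at $\beta=\varphi$.*

**The two obstacles.** A corridor gives the exponent $1+1/\beta$. For the exponent $\beta$, consider a room of $k$ states in which a constant fraction of episodes end at the door. The door's count grows to about $k$ times that of a typical state. It is then chosen as a goal only once in about $k^\beta$ episodes. The agent might leave while the door is still novel, but for $\beta>1$ it typically makes only about $\sum_j j^{-\beta}=O(1)$ such early attempts.

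**Why nothing is worse.** For $\beta\ge1$, old states cannot flood a new state. Their weights only decrease, so if they sent it much traffic, it would have been discovered earlier. A long delay at one state therefore requires many other discoveries at about the same time. A covering argument charges each delay to those discoveries.

**Storing whole trajectories.** Suppose that an episode adds a random set of states to the buffer, once each. Let $K(g,s)$ be the probability that this set contains $s$. For $\beta\ge1$, the proof of part (a) never uses that the rows of $K$ sum to one, so Theorem 3.1 also holds in this larger class. For example, the Go-Explore weight $(n+1)^{-1/2}$ (Ecoffet et al., 2021) satisfies (1) with $\beta=3/2$. Its worst-case exponent in this model is $5/3$.

## 4 Setting Goals Without a Power Law

### 4.1 Ranking Goals by Rarity

Call a rule **rarity-ranked** if, before every episode,
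$$1\le n(u)<n(v)\quad\Longrightarrow\quad\pi(u)\ge\pi(v).$$
The rule may otherwise use the entire history and may know $K$. One example is exact-count Skew-Fit with any adaptive schedule $\alpha_t\le-1$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For $S\ge C$, there is a $p$-explorable environment with at most $S$ states in which every rarity-ranked rule has $T\ge cS^{3/2-Cp}$ with probability at least $1/2$.*

*(b) Given $S,p,\delta$, there is a rarity-ranked rule that, in every $p$-explorable environment with at most $S$ states, has $T\le CS^{3/2}\log(4S/\delta)/p$ with probability at least $1-\delta$.*

*(c) For $S\ge C$, there is a $p$-explorable environment with at most $S$ states in which always choosing a least-visited discovered state gives $\Pr(T<\infty)\le e^{-cS}$.*

*Proof.* See Appendix A.5. ∎

Parts (a) and (b) match up to logarithms at $p=1/\log S$. For fixed $p$, they leave a gap of $O(p)$ in the exponent.

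### 4.2 Replacing the Power by a Cutoff

Skew-Fit gives rare *samples* larger weights. This does not force rare *states* to have larger goal probabilities, and the difference lets us avoid Theorem 4.1(a). We replace the sample weight $n^{-\beta}$ by $\mathbf 1\{n<M\}$.

> **Algorithm 1: Cutoff replay**
>
> While some discovered state has count below $M$:
> 1. Draw a goal uniformly from the buffer entries whose state has count below $M$.
> 2. Run an episode and add its final state to the buffer.

**Theorem 4.2.** *Given $S,p,\delta$, there is a cutoff*
$$M\le p^{-1}\exp\Big(C\sqrt{\log(S/(p\delta))}\Big),$$
*with $C$ an absolute constant, for which the following holds. In every $p$-explorable environment with at most $S$ states, with probability at least $1-\delta$, Algorithm 1 discovers every state and halts within $17SM$ episodes.*

*Proof.* See Appendix A.6. ∎

For fixed $\delta$ and $1/p=S^{o(1)}$, this is $S^{1+o(1)}$ episodes. The exponent is optimal, since an episode discovers at most one state.

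Below the cutoff, accidental visits make a state *more* likely to be chosen. The difficulty is to show that no environment can push a count past $M$ before the state has been tried enough times. Lemma A.4 does this by bounding how quickly any count can grow, uniformly over $K$.

## 5 Related Work

Pong et al. (2020) introduced Skew-Fit and proved convergence in the infinite-sample limit under regularity assumptions. The count-based form $n^{1+\alpha}$ appears in DisTop (Aubret et al., 2021). Pitis et al. (2020) found empirically that low-density goals explore faster than uniform ones. They derived the minimum-density rule as the one-step entropy-optimal choice when goals are reached exactly. Theorem 4.1(c) concerns that idealized rule. Their implementation minimizes over a random set of candidates and is not covered by it. We are not aware of earlier matching worst-case bounds for power weights or for rarity-ranked rules.

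Go-Explore (Ecoffet et al., 2019; 2021) also selects stored states using counts. The closest lower bound we know is due to Carlson (2026). If all selection scores lie within a fixed ratio, the chance of entering a given chamber is at most inversely proportional to the archive size. Our corridor bound for $\beta\ge1$ and the last step of Lemma A.3 are dilution arguments of that kind. Our rules, however, can have unbounded score ratios, and the $S^\beta$ and $S^{3/2-O(p)}$ bounds depend on flooding.

The first version of Go-Explore also records how often each state was *chosen*. With that statistic our problem is easy: always choosing the least-attempted state gives $T=O(S\log(S/\delta)/p)$, by inequality (3) below. Theorem 4.2 reaches the same exponent in $S$ using only a nonincreasing sample weight computed from visit counts.

Other methods obtain exploration guarantees through planning and model estimation (Lim & Auer, 2012; Hazan et al., 2019; Tarbouriech et al., 2022; Cai et al., 2022). They also pay for learning policies, so their bounds are not comparable with ours.

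Our proofs use the continuous-time embedding of urn processes (Athreya & Karlin, 1968), exponential supermartingales, and a one-dimensional covering argument. These tools are standard.

## 6 Conclusion

In a tabular model with a fixed policy, the best worst-case exponent that a fixed $\alpha$ can give Skew-Fit is the golden ratio. General rarity rankings reach $3/2$, which is optimal for them as $p\to0$. A count cutoff reaches $1$.

These results are asymptotic and worst-case. The constants in the flooding bounds and in Theorem 4.2 are large, and we have not tested the rules experimentally. It remains open whether a polylogarithmic cutoff suffices, and how the exponents change when the policy is learned during exploration.

## A Proofs

### A.1 Exposure and Concentration

A rule with weights $f$ can be run in continuous time: choose each discovered state $u$ at rate $f(u)$, and let episodes take no time. The sequence of episodes has the same law as before. Whenever we do this, the total rate is at most a constant times the buffer size, so there is no explosion.

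The **exposure** $\Lambda_u(t)$ is the integral of the rate of $u$ up to time $t$. In discrete time, it is the sum of $\pi(u)$ over the first $t$ episodes. We write $n_t$ for the counts and $N_t$ for the number of episodes at time $t$.

**Lemma A.1.** *Let $X$ start at zero and increase by jumps in $[0,1]$. Let $A$ be its compensator: the sum of its conditional expected increments in discrete time, or the integral of its expected growth rate in continuous time. For $\ell>0$, each of the statements*
$$X_t\le 2A_t+\ell\ \text{ for all }t,\qquad\qquad A_t\le2X_t+2\ell\ \text{ for all }t$$
*fails with probability at most $e^{-\ell}$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $e^{X-2A}$ and $e^{A/2-X}$ are nonnegative supermartingales starting at $1$. Apply the maximal inequality. ∎

Fix $\ell\ge1$ and an integer $M\ge1$. With probability at least $1-4Se^{-\ell}$, the following hold for all $t$ and $v$:

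$$n_t(v)\le2\ell+2\sum_u\Lambda_u(t)K(u,v), \tag{2}$$

$$\sum_u\Lambda_u(t)K(u,v)\le2n_t(v)+2\ell, \tag{3}$$

$$N_t\le\ell+2\sum_u\Lambda_u(t), \tag{4}$$

$$\text{the total exposure of states while their counts are below }M\text{ is at most }4SM+4\ell. \tag{5}$$

The first three follow directly from Lemma A.1. For (5), let $X$ count the episodes that have a goal of count below $M$ and end at that goal. Then $X\le SM$, and $A$ is at least half of the exposure in question.

Put $L=3\ell/p$, and call $u$ **exhausted** once $\Lambda_u\ge L$. If $u$ is exhausted and $K(u,v)\ge p$, then (3) gives $n(v)>0$. In a $p$-explorable environment, therefore,

$$\text{if every discovered state is exhausted, then every state is discovered.} \tag{6}$$

### A.2 Proof of Theorem 3.1(a)

Work in continuous time with $\ell=\log(4S/\delta)$, and assume (2)–(4). The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\beta$ and $b$. Let $\tau_v$ be the time at which $v$ is discovered, and let $\tau_v+\Delta_v$ be the time at which it is exhausted. Put $\tau=\max_v\tau_v$.

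**The case $\beta\ge1$.** Let $\theta=\beta(\beta-1)$.

*Step 1: exposure grows slowly.* For discovered $u$, inequality (3) and $K(u,u)\ge1/2$ give $\Lambda_u\le8\ell\,n(u)$. Thus $\Lambda_u'\le b(8\ell/\Lambda_u)^{\beta-1}$. Integrating,
$$\Lambda_u(t)\lesssim\ell\,(t-\tau_u)^{1/\beta}\qquad(t\ge\tau_u). \tag{7}$$

By (2), every count is $O(t^{1/\beta})$ as $t\to\infty$. The rate of a discovered state is therefore $\Omega(t^{-1+1/\beta})$, which is not integrable. So every discovered state is eventually exhausted, and $\tau<\infty$ by (6). Since rates are at most $b$, we also have $\Delta_v\ge L/b\gtrsim1$.

*Step 2: a delay requires nearby discoveries.* Let
$$I_v=[\tau_v-\Delta_v,\ \tau_v+\Delta_v],\qquad k_v=|\{u:\tau_u\in I_v\}|\ge1.$$
We bound the sum in (2) at time $\tau_v+\Delta_v$ by splitting the states into three groups.

- Suppose $u$ was discovered before $I_v$. For $t\in[\tau_v,\tau_v+\Delta_v]$, its rate at $t$ is at most $b^2$ times its rate at $t-\Delta_v$. Hence $\Lambda_u(\tau_v+\Delta_v)\le(1+b^2)\Lambda_u(\tau_v)$. Apply (3) at time $\tau_v$, when $n(v)=1$. Together these states contribute $\lesssim\ell$.
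- States discovered during $I_v$ have exposure $\lesssim\ell\Delta_v^{1/\beta}$ by (7). Their entries $K(u,v)$ sum to at most $\min\{k_v,\kappa\}$.
- All other states have zero exposure.

It follows that $n(v)\lesssim\ell\min\{k_v,\kappa\}\Delta_v^{1/\beta}$ until $v$ is exhausted. Integrating the rate of $v$ over $[\tau_v,\tau_v+\Delta_v]$ gives
$$L\gtrsim\Delta_v\big(\ell\min\{k_v,\kappa\}\Delta_v^{1/\beta}\big)^{1-\beta}=\Delta_v^{1/\beta}\big(\ell\min\{k_v,\kappa\}\big)^{1-\beta}.$$
Therefore
$$\Delta_v\lesssim L^\beta\ell^\theta\min\{k_v,\kappa\}^\theta\le L^\beta\ell^\theta\kappa^{\max\{0,\theta-1\}}\,k_v. \tag{8}$$

*Step 3: covering.* By (6), the intervals $I_v$ cover $[0,\tau)$. Take a minimal subfamily that still covers it. No point lies in three of its intervals, because among three intervals with a common point, one is contained in the union of the other two. Hence $\sum k_v\le2S$ over this subfamily. Summing (8),
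$$\tau\lesssim L^\beta\ell^\theta\kappa^{\max\{0,\theta-1\}}S.$$
Finally, (4) and (7) give
$$T\lesssim\ell+S\ell\,\tau^{1/\beta}\lesssim L\ell^\beta\,\Psi_\beta(S,\kappa).$$

**The case $\beta<1$.** Discovered states have rate at least $1/b$, so $\Delta_v\le bL$. By (6), $\tau\le bSL$.

Let $y=2\ell+2\sum_u\Lambda_u$, which bounds the buffer size by (4). Concavity gives
$$y'\le2b\sum_un(u)^{1-\beta}\le2bS^\beta y^{1-\beta}.$$
Thus $y(\tau)^\beta\le(2\ell)^\beta+2\beta bS^\beta\tau$, and $T\le y(\tau)\lesssim S(SL)^{1/\beta}$. ∎

### A.3 Flooded Doors

For $m\ge3$ and $k\ge5000$, the environment $\mathcal R(m,k)$ has disjoint rooms $B_1,\dots,B_m$. Each room is a directed cycle of $k$ states, one of which is its door $d_i$. The start state is $d_1$.

A *room move* from $g\in B_i$ ends

- at $g$, with probability $1/2$;
- at the successor of $g$, with probability $1/6$;
- at $d_i$, with probability $1/6$;
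- at a uniformly random state of $B_i$, with probability $1/6$.

An episode whose goal is not a door makes a room move. An episode with goal $d_i$ ends at $d_{i+1}$ with probability $p$, with indices taken modulo $m$. Otherwise it makes a room move. Since $p\le1/8$, this environment is $p$-explorable. Its imbalance is at most $k$.

Fix a room $B_i$. Call an episode *local* if its goal lies in $B_i$. Let $j$ be the number of local episodes so far, and let $D$ be the number of discovered non-door states of $B_i$. The counts of those $D$ states sum to at most $j$. We will use the inequalities
$$n(d_i)\ge j/24,\qquad D\ge\min\{j,k\}/100. \tag{9}$$

Fix $J\in\{k,k+1,\dots,\infty\}$. For $i<m$, call room $i$ **flooded** if either

- $d_{i+1}$ is never discovered, or
- just before $d_{i+1}$ is discovered, $n(d_i)\ge J/24$ and $D\ge k/100$.

**Lemma A.2.** *Suppose that, in every room, a rule satisfies $\pi(d_i)\le\varepsilon_j\,\pi(B_i)$ whenever $5000\le j<J$ and (9) holds. Put*
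$$E=5000+\sum_{5000\le j<J}\varepsilon_j,\qquad\rho=\tfrac12(1-p)^{3E}.$$
*Given the history up to the discovery of $d_i$, room $i$ is flooded with probability at least $\rho$.*

*Proof.* Starting from that history, consider a *sealed* process in which goal $d_i$ always produces a room move.

In the sealed process, each local episode ends at $d_i$ with probability at least $1/6$. Each of the first $\lfloor k/2\rfloor$ local episodes discovers a non-door state with probability at least $1/12$. Apply Lemma A.1 twice with $\ell=3$. With probability at least $1-2e^{-3}>0.9$, at all times
$$n(d_i)\ge j/12-3,\qquad D\ge\min\{j,\lfloor k/2\rfloor\}/24-3.$$
These bounds imply (9) for all $j\ge5000$.

Among the first $J$ local episodes, let $Y$ count those with goal $d_i$ that begin while $j<5000$ or while (9) holds. At most one local episode begins at each value of $j$. So the expected sum of $\pi(B_i)$, over all episodes that begin at a given value of $j$, is at most $1$. The hypothesis then gives $\mathbb EY\le E$, and so $\Pr(Y>3E)\le1/3$.

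Consequently, with probability at least $1/2$, the sealed process has both of the following properties:

- (9) holds whenever $j\ge5000$;
- at most $3E$ of the first $J$ local episodes have goal $d_i$.

Now take independent coins with heads probability $p$, and use one for each attempt at $d_i$ to decide whether it exits. The true process can be coupled to agree with the sealed process until the first head. The sealed process is independent of the coins, and the first $\lfloor3E\rfloor$ coins are all tails with probability at least $(1-p)^{3E}$.

On the intersection of these events, none of the first $J$ local episodes exits. If an exit occurs later, then (9) held at $j=J$. Counts never decrease, so the room is flooded. ∎

**Lemma A.3.** *Assume the hypothesis of Lemma A.2. Let $m$ be odd, and suppose that $R:=\rho(m-1)/8\ge3$. Suppose also that, whenever the buffer has at most $N$ entries and at least $Rk/100$ distinct states, every state of count at least $J/24$ has goal probability at most $\eta$. Then*
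$$\Pr(T\le N)\le0.1+N\eta/R.$$

*Proof.* Split rooms $1,\dots,m-1$ into a first and a second half. Whether room $i$ is flooded is determined by the history up to the discovery of $d_{i+1}$, or by the whole history if that never happens. Rooms that are never reached are flooded by definition.

By Lemma A.2, the conditional flooding probabilities in each half sum to at least $4R$. Apply Lemma A.1 with $\ell=R$. With probability at least $1-2e^{-R}>0.9$, each half contains at least $R$ flooded rooms.

Suppose this happens and $T\le N$. Then at least $Rk/100$ states are discovered before the second half is entered. Leaving a flooded room of the second half for the first time requires an episode with the following three properties:

- its goal is the most recently discovered door;
- that door has count at least $J/24$;
- at least $Rk/100$ states are already discovered.

So at least $R$ of the first $N$ episodes have these properties. Each episode has them with conditional probability at most $\eta$. Markov's inequality completes the proof. ∎

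### A.4 Proof of Theorem 3.1(b)

Constants in this section depend only on $\beta$ and $b$. For $\beta\ge1$, Jensen's inequality shows that any $D$ discovered states whose counts sum to at most $j$ have total weight at least
$$b^{-1}D^\beta j^{1-\beta}. \tag{10}$$

**A corridor gives $S^{1+1/\beta}$.** Take states $0,\dots,S-1$, start at $0$, and set $K(i,i)=K(i,i+1\bmod S)=1/2$. This environment is $p$-explorable and has imbalance $1$.

Suppose first that $\beta\ge1$. Only the newest state can lead to a discovery. During the first $N$ episodes, once at least $S/2$ states are discovered, (10) bounds its goal probability by $b^2(S/2)^{-\beta}N^{\beta-1}$. Covering requires $\lfloor S/2\rfloor$ further discoveries. Markov's inequality gives
$$\Pr(T\le N)\lesssim N^\beta/S^{\beta+1}.$$
Take $N=cS^{1+1/\beta}$ with $c$ small.

Now suppose that $\beta<1$, and work in continuous time. Rates are at most $b\,n(i)$, so $Z_t=\sum_i2^in_t(i)$ satisfies $\mathbb EZ_t\le e^{3bt/2}$. The probability of covering by time $t_*=S/(4b)$ is thus at most $e^{3S/8}2^{1-S}$, which tends to zero.

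Let $\epsilon=1/(100b^2)$ and $Q=\lfloor(\beta\epsilon S)^{1/\beta}\rfloor$. State $i$ is discovered in expected time at most $2bi$. Its count then reaches $Q$ in expected further time at most
$$2b\sum_{1\le n<Q}n^{\beta-1}\le2bQ^\beta/\beta.$$
For $i<\epsilon S$, the total is at most $4b\epsilon S=0.16\,t_*$. Apply Markov's inequality twice. With probability at least $0.68$, at least half of these states have count at least $Q$ at time $t_*$. For large $S$, it follows that
$$T\ge\epsilon SQ/2-1\gtrsim S^{1+1/\beta}$$
with probability at least $1/2$.

This proves part (b) when $\beta\le\varphi$ or $\kappa<5000$.

**Rooms give the remaining factor.** Let $\beta>\varphi$ and $\kappa\ge5000$. Use $\mathcal R(m,k)$ with $J=\lceil k^\beta\rceil$. Under (9), inequality (10) gives
$$\frac{\pi(d_i)}{\pi(B_i)}\le b^2\,\frac{(j/24)^{1-\beta}}{D^\beta j^{1-\beta}}\lesssim\min\{j,k\}^{-\beta}.$$
These bounds have a bounded sum over $j<J$. Lemma A.2 therefore holds with $\rho$ bounded below independently of $k$, $m$ and $p$.

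Set $k=\lfloor\min\{\kappa,c_0S\}\rfloor$, and let $m$ be the largest odd integer at most $S/k$. For a small enough constant $c_0$ and large $S$, we have $k\ge5000$, $R\ge3$, $k\asymp\kappa$ and $R\asymp S/k$.

By (10), Lemma A.3 applies with
$$\eta\lesssim k^{\beta(1-\beta)}(Rk)^{-\beta}N^{\beta-1}.$$
Hence
$$\Pr(T\le N)\le0.1+\frac{CN^\beta}{R^{\beta+1}k^{\beta^2}}.$$
For small $c$, this is at most $1/2$ at $N=cR^{1+1/\beta}k^\beta\asymp\Psi_\beta(S,\kappa)$. ∎

### A.5 Proof of Theorem 4.1

**Part (a).** Use $\mathcal R(m,k)$ with $k=\lfloor\sqrt S\rfloor$, with $m$ the largest odd integer at most $k$, and with $J=k$. We prove the bound $cS^{3/2-1200p}$. If $p>1/2400$, it follows from $T\ge mk-1$. So assume $p\le1/2400$.

Suppose $5000\le j<k$ and (9) holds. At most $24$ non-door states of the room have count at least $j/24$. Thus at least $j/100-24\ge j/200$ discovered states of the room have a smaller count than the door. Every rarity-ranked rule therefore satisfies the hypothesis of Lemma A.2 with $\varepsilon_j=200/j$.

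This gives $E\le5000+200\log k$. Since $1-p\ge e^{-2p}$, we obtain $\rho\ge ck^{-1200p}$, and so
$$cS^{1/2-600p}\le R\le k.$$
In particular, $R\ge3$ for large $S$.

Let $N=R^2k/4800$. A buffer with at most $N$ entries has at most $R^2/200\le Rk/200$ states of count at least $k/24$. If it has at least $Rk/100$ distinct states, then at least $Rk/200$ of them have count below $k/24$. Lemma A.3 thus applies with $\eta=200/(Rk)$, and
$$\Pr(T\le N)\le0.1+1/24<1/2.$$
Since $N\ge c'S^{3/2-1200p}$, part (a) follows.

**Part (b).** Let $\ell=\log(4S/\delta)$, $k=\lceil\sqrt S\rceil$ and $M=\lceil kL\rceil+1$. Call a discovered state *rare* if its count is below $M$. The rule chooses uniformly among rare states if there are any, and otherwise uniformly among all discovered states. It is rarity-ranked.

Work in discrete time, and assume (3) and (5). A *burst* is a maximal run of episodes with rare goals. All other episodes are *sweeps*. By (5), bursts contain at most $4SM+4\ell$ episodes in total.

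Each discovered state is rare during exactly one burst, and for at least $M-1$ episodes. Call a burst *large* if more than $k$ different states are rare during it, and *small* otherwise. There are at most $S/k$ large bursts. By the end of a small burst, each of its states has exposure at least $(M-1)/k\ge L$.

The large bursts divide the remaining episodes into at most $S/k+1$ stretches. Suppose a stretch contains more than $\lceil SL\rceil$ sweeps, and consider the moment just before sweep number $\lceil SL\rceil+1$.

- A state discovered before the first sweep of the stretch has received exposure at least $1/S$ from each sweep, so it is exhausted.
- A state discovered later has completed a small burst, so it is also exhausted.

By (6), all states are discovered at that moment. Therefore
$$T\le4SM+4\ell+(S/k+1)\lceil SL\rceil=O(S^{3/2}\ell/p).$$

**Part (c).** Use $\mathcal R(m,5000)$ with $m=\lfloor S/5000\rfloor$ and $J=\infty$. If $j\ge5000$ and (9) holds, then $D\ge50>24$. Some discovered state therefore has a smaller count than the door, and the rule does not choose the door.

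Lemma A.2 applies with $\varepsilon_j=0$, so $\rho$ is at least an absolute constant. With $J=\infty$, a flooded room is never left. Hence $\Pr(T<\infty)\le(1-\rho)^{m-1}$. ∎

### A.6 Proof of Theorem 4.2

For a large absolute constant $C_1$, set
$$H=\Big\lceil C_1\sqrt{\log(S/(p\delta))}\Big\rceil,\qquad\ell=H^2,\qquad\omega=2^{-H-2},\qquad G=20^H,\qquad M=\Big\lceil\frac{4G^2\ell}{\omega p}\Big\rceil.$$
This $M$ satisfies the bound in the theorem.

Run Algorithm 1 in continuous time with rates $a_t(u)=n_t(u)\mathbf 1\{n_t(u)<M\}$. The total rate is at least $1$ until the algorithm halts. By (5), the total exposure is at most $8SM$, so it halts by time $8SM$. By (4), the buffer never has more than $17SM$ entries. It remains to show that every state is discovered.

**Test functions.** Write $\langle\mu,\phi\rangle=\sum_u\mu(u)\phi(u)$ and $(K\phi)(u)=\sum_vK(u,v)\phi(v)$.

At each time $t_0=i\omega\le8SM$, with $i\ge0$ an integer, call a state *light* if $n_{t_0}(u)\le\ell$ and *heavy* otherwise. Undiscovered states are light. Let $P\phi$ equal $K\phi$ on light states and $0$ on heavy states. For $0\le j\le H$, define
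$$\Phi_j=\{P^h\mathbf 1_v:\ v\in\mathcal S,\ 0\le h\le H-j\}.$$

These functions take values in $[0,1]$ and are determined at time $t_0$. We may therefore apply Lemma A.1 conditionally on the history up to $t_0$. Put $A_t(\phi)=\int_0^t\langle a_{t_0+r},K\phi\rangle\,dr$. We obtain, for all $\phi\in\Phi_0$ and $t\ge0$,
$$\langle n_{t_0+t}-n_{t_0},\phi\rangle\le2A_t(\phi)+\ell,\qquad A_t(\phi)\le2\langle n_{t_0+t},\phi\rangle+2\ell. \tag{11}$$

Take a union bound over all $t_0$, all test functions, and (2)–(5). The total failure probability is at most $S^2p^{-1}C_2^He^{-H^2}$ for an absolute constant $C_2$. For $C_1$ large, this is at most $\delta$, and also $2^{H^2}\ge17SM$. From now on, assume that all these inequalities hold.

**Lemma A.4.** *For every integer $i\ge0$ and every state $v$,*
$$n_{(i+1)\omega}(v)+\ell\le G\,\big(n_{i\omega}(v)+\ell\big).$$

*Proof.* The total rate is at most the buffer size, so (4) gives $N_\omega+1\le1+\ell+2\omega(N_\omega+1)$. Thus $N_\omega+1\le4\ell$, which proves the case $i=0$.

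Assume the statement for $i$; we prove it for $i+1$. Counts are constant after time $8SM$, so we may assume $i\omega\le8SM$. Shift time so that $t_0=i\omega$ becomes $0$. By the induction hypothesis, a light state has $n_\omega(u)\le2G\ell<M$. Hence
$$a_r(u)=n_r(u)\qquad\text{for light }u\text{ and }0\le r\le\omega. \tag{12}$$

Regard $n_{2\omega}$ as a row vector, and let $\mu_j=(4\omega)^jn_{2\omega}K^j$. We show by induction on $j=0,\dots,H$ that
$$\langle n_{2t},\phi\rangle\le18^j\big(\langle n_t,\phi\rangle+\ell\big)+\langle\mu_j,\phi\rangle\qquad\text{for }\phi\in\Phi_j,\ 0\le t\le\omega. \tag{13}$$

For $j=0$, this holds because counts never decrease. Assume it for some $j<H$, and take $\phi\in\Phi_{j+1}$ and $0\le r\le\omega$.

*Light states.* Since $P\phi\in\Phi_j$, inequality (13) and equation (12) give
$$\langle a_{2r},P\phi\rangle\le18^j\big(\langle a_r,P\phi\rangle+\ell\big)+\langle\mu_j,P\phi\rangle.$$

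*Heavy states.* If $u$ is heavy and $a_{2r}(u)>0$, then $a_r(u)=n_r(u)>\ell$. Applying (13) to $\mathbf 1_u$ gives
$$a_{2r}(u)\le2\cdot18^ja_r(u)+\mu_j(u).$$
This also holds when $a_{2r}(u)=0$.

Multiply the heavy-state bound by $(K\phi)(u)$, sum over heavy $u$, and add the light-state bound:
$$\langle a_{2r},K\phi\rangle\le2\cdot18^j\langle a_r,K\phi\rangle+18^j\ell+\langle\mu_jK,\phi\rangle.$$
Integrating over $r\in[0,t]$ gives
$$A_{2t}(\phi)\le4\cdot18^jA_t(\phi)+2\omega\,18^j\ell+2\omega\langle\mu_jK,\phi\rangle.$$
Now use both parts of (11), together with $4\omega\le1$:
$$\begin{aligned}\langle n_{2t},\phi\rangle&\le\langle n_0,\phi\rangle+\ell+16\cdot18^j\big(\langle n_t,\phi\rangle+\ell\big)+18^j\ell+\langle\mu_{j+1},\phi\rangle\\&\le18^{j+1}\big(\langle n_t,\phi\rangle+\ell\big)+\langle\mu_{j+1},\phi\rangle.\end{aligned}$$
This proves (13).

The total mass of $\mu_H$ is at most $2^{-H^2}\cdot17SM\le1$. Taking $j=H$, $t=\omega$ and $\phi=\mathbf 1_v$ in (13) yields
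$$n_{2\omega}(v)+\ell\le(18^H+2)\big(n_\omega(v)+\ell\big)\le G\big(n_\omega(v)+\ell\big).\qquad∎$$

**Completing the proof.** When the algorithm halts, every discovered state $v$ has count at least $M$. Let $i$ be the least integer with $n_{i\omega}(v)\ge M$. Since $G(1+\ell)<M$, Lemma A.4 gives $i\ge2$.

Two applications of Lemma A.4 give $n_{(i-2)\omega}(v)\ge M/G^2-\ell$. The count of $v$ stays below $M$ throughout $[(i-2)\omega,(i-1)\omega]$. During that interval, $v$ therefore receives exposure at least
$$\omega\big(M/G^2-\ell\big)\ge4\ell/p-\omega\ell\ge L.$$

So every discovered state is exhausted when the algorithm halts. By (6), every state has been discovered. ∎
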